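# Away from the origin: entropy plateau and delayed satisfiability transition for structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperplane through the origin must split one of $p$ random groups of equally labelled points in $\mathbb R^n$ once $p/n$ exceeds a critical load. We ask what remains of this transition when the classifier has a bias. For groups of angular radius $r$, we prove that the Vapnik-Chervonenkis entropy is $n\log(1/\sin r)+o(n)$ for every superlinear and subexponential $p$, whatever the shape of the groups. For exponential $p$ it follows an explicit curve with infinitely many maxima of equal height. The last nonconstant classification disappears at $p\sim\mathrm{const}\times n^{3/2}(\sin r)^{-n}$, and we determine the constant. Margin classifiers behave differently: their entropy per weight grows as $\frac14\log\log(p/n)$. The entropy formulas hold for typical data as well as on average.

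***Introduction—*** Classical generalization bounds measure a learning machine by the number of ways in which it can label a sample. They ignore the fact that related inputs should receive the same label. Statistical physics offers solvable models of this dependence, in which the objects to be classified are extended sets rather than points [1,2]. Counting only the labellings that respect these sets has a drastic effect. Rotondo, Pastore and Gherardi [3] found that the logarithm of this count, the Vapnik-Chervonenkis (VC) entropy, first rises and then falls with the load, and that no labelling survives beyond a finite critical load. They found the same transition in margin classifiers.

In those computations the hyperplane passes through the origin, whereas the neurons used in practice have a bias. For unstructured data the omission is harmless, since the bias acts as one more weight. What does this one parameter do for structured data?

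Here we show that it changes the whole picture. The hyperplane retreats to the edge of the data cloud, where there is little to cut, and the entropy settles on a plateau fixed by a single geometric parameter. The transition moves from linear to exponential sample sizes. We compute the entropy from the onset of the plateau to its final collapse.

***Counting with and without a bias—*** Cover [4] counted the linear dichotomies of points in general position. His recurrence was extended to multiplets in [2] and analysed in [3,5]. Replica theory places the resulting transition in a phase with full replica symmetry breaking [6]. A recent rigorous formula for nonconvex perceptrons [7] concerns free energies at fixed load, and does not reach the sample sizes considered here.

It is known that very unbalanced labels are easy to fit. Their storage capacity was computed for points in [8] and for manifolds in [1], and the same mechanism underlies the neighborliness of random polytopes [9]. Stochastic separation theorems isolate single points or clusters from exponentially large samples [10], and the heights of the facets of such samples were determined in [11]. For a point of half-space depth $\psi$, the sample size at which the convex hull contains it with probability $1/2$ lies between $1/(2\psi)$ and $\lceil3n/\psi\rceil$ [12].

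These results suggest that some dichotomies survive in the presence of a bias, but to our knowledge their number has not been computed. The count is dominated by exceptional label sets, so it does not follow from the capacity for typical labels.

***VC entropy of multiplets with a bias—*** We use the ensemble of [2,3]. The multiplets $\Xi_\mu=\{\xi^\mu_a\}_{a=1}^k$, $\mu=1,\dots,p$, are independent uniformly random rotations of a configuration of $k$ distinct unit vectors in $\mathbb R^n$. The number $k$ and the overlaps $\rho_{ab}$ stay fixed as $n\to\infty$.

We assume that the convex hull of a multiplet misses the origin, since otherwise no two multiplets can be separated. In particular $|\rho_{ab}|<1$ for $a\ne b$. Write the point of the hull closest to the origin as $cz^\mu$, with $|z^\mu|=1$ and $c=\cos r$. Then
$$c_a\equiv z^\mu\cdot\xi^\mu_a\ge c,\qquad \min_a w\cdot\xi_a^\mu\le c\,w\cdot z^\mu\quad\text{for all }w.\tag{1}$$
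Thus $z^\mu$ and $r$ are the center and angular radius of the smallest cap containing $\Xi_\mu$. For pairs, $\sin^2r=(1-\rho)/2$.

Fix a margin $\kappa\ge0$, possibly depending on $n$. A hyperplane $(w,b)$, with $|w|=1$ and $b\in\mathbb R$, *cuts* a set unless $w\cdot\xi>b+\kappa$ on all of it or $w\cdot\xi<b-\kappa$ on all of it. A hyperplane that cuts no multiplet is *admissible*, and so is the set $S$ of multiplets on its positive side.

Let $\mathcal N$ be the number of admissible sets and $C_{n,p}=\mathbb E\mathcal N$. The constant dichotomies give $\mathcal N\ge2$. We say that *the entropy per weight is $s+o(1)$* if both $n^{-1}\log C_{n,p}-s\to0$ and $n^{-1}\log\mathcal N-s\to0$ in probability.

Set $\alpha=p/n$, $L=\log\alpha$, and
$$h=\sqrt{1-e^{-2L/n}},\qquad g=\frac{h+2\kappa}{c}.$$
Here $h$ is the height of the edge of the data cloud, and $g$ is the height that a center must reach for its multiplet to clear that edge. For $g<1$ define
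$$s(h,g)=\max_{m=1,2,\dots}s_m,\qquad s_m=\min_{0\le y<g}\left[\frac m2\log\frac{1-y^2}{1-h^2}-\frac12\log\Big(1-\frac{y^2}{g^2}\Big)\right].\tag{2}$$

**Result 1.** *Let $\alpha\to\infty$ with $L=O(n)$, and assume $r>0$ or $\liminf\kappa\sqrt n>0$. If $\limsup g<1$, the entropy per weight is $s(h,g)+o(1)$. If $\liminf g>1$, then $\mathcal N=2$ with high probability (w.h.p.).*

The integer $m$ will be the size of the minority class. The minimum in (2) is attained only at $y^2=q_m$, where $q_m=0$ if $mg^2\le1$ and $q_m=(mg^2-1)/(m-1)$ otherwise. This gives
$$s_m=\frac{mL}n+\frac12\log\left[(1-q_m)^{m-1}\big(1+(m-1)q_m\big)\right].\tag{3}$$
Put
$$\bar s=-\frac12\log\Big(1-\frac{h^2}{g^2}\Big),\qquad u=\frac{g^2-h^2}{1-h^2}<g^2.$$
Taking $y=h$ in (2) shows that $s_m\le\bar s$, with equality exactly when $mu=1$. For $mg^2>1$, Eq. (3) reads
$$s_m=\bar s+\frac12\log\left[mu\Big(\frac{m-mu}{m-1}\Big)^{m-1}\right].$$
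Choosing $m=\lceil1/u\rceil$ shows that $s=\bar s+o(1)$ when $u\to0$.

At zero margin $h/g=\cos r$, so $\bar s$ does not depend on $p$. For all $n\ll p\le e^{o(n)}$, the entropy per weight therefore tends to
$$s_*=\log\frac1{\sin r}.\tag{4}$$
Since $\alpha$ may diverge arbitrarily slowly, (4) is also the large-load limit of the usual thermodynamic regime.

For exponential $p$, the integrality of $m$ becomes visible. The entropy per weight returns to $s_*$ exactly at the exponential orders
$$p_m=\Big(1+\frac{\cot^2r}{m}\Big)^{n/2},\qquad m=\dots,3,2,1,$$
and is strictly smaller between them. For orthogonal pairs, for instance, it falls from $0.347$ at $p_2$ to $0.264$, and then climbs back to $0.347$.

The last maximum, $p_1=(\sin r)^{-n}$, is approached from below. It is followed by the satisfiability transition, which takes place on a finer scale. Let $\Psi(x)=\Pr(v_1>x)$ for $v$ uniform on the unit sphere, and let $\varphi(x)=x-1-\log x$. Define
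$$J(\nu)=\sup_{\theta_1\in\mathbb R,\ \theta_2>0}\Big[1-\theta_1-\theta_2\nu-\log\int_0^\infty e^{-\theta_1x-\theta_2x^2}dx\Big],$$
$$I(\beta)=\min\Big\{\varphi(x)+\tfrac12\varphi(\chi)+J(\nu):\ x,\chi>0,\ 1<\nu\le2,\ x\ge\beta e^{\nu\chi/2}\Big\}.\tag{5}$$

The cost in (5) is convex, has compact level sets, and vanishes only at $(x,\chi,\nu)=(1,1,2)$. Hence $I=0$ exactly on $[0,1/e]$. Rescaling $x$ shows that $I$ is continuous. Moving a minimizer towards $(1,1,2)$ shows that it increases strictly beyond $1/e$, up to $I(\infty)=\infty$. Let $\beta_*$ be the unique solution of $I(\beta_*)=s_*$.

**Result 2.** *Let $\kappa=0$, $r>0$, $L/n\to s_*$, and $kp\Psi(c)/n\to\beta\in[0,\infty]$. The entropy per weight is $\max\{s_*-I(\beta),0\}+o(1)$. If $\beta>\beta_*$, then $\mathcal N=2$ w.h.p. The transition therefore lies at*
$$p_*=\frac{\beta_*n}{k\Psi(c)}\sim\frac{\sqrt{2\pi}\,\beta_*\cos r}{k}\,n^{3/2}(\sin r)^{1-n}.\tag{6}$$

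We now prove both results. By passing to subsequences, the first part of Result 1 reduces to three cases:

- (a) $h/g\to0$;
- (b) $u\to0$ and $g=O(h)$;
- (c) $h$ and $g$ converge to distinct limits in $(0,1)$.

In case (a) we have $\bar s\to0$, so only an upper bound is needed.

***Upper bound via exclusion from the bulk—*** Throughout, $K$ denotes constants independent of $n$. The function $\Psi$ is log-concave, and the standard cap estimate [13] gives, uniformly in $0\le x<1$,
$$\Psi(x)\asymp\frac{(1-x^2)^{(n-1)/2}}{1+x\sqrt n}.\tag{7}$$
Our hypotheses imply that $h$ stays away from $1$, that $nh^2\asymp L$, and that $\delta\equiv g-h=\Omega(n^{-1/2})$. Put
$$\eta=n^{-1/2}L^{-1/4},\qquad h_\pm=h\pm\eta,\qquad g_-=(h_-+2\kappa)/c.$$
Then $\eta=o(h)$, $\eta=o(\delta)$, and $nh\eta\asymp L^{1/4}$. Consequently
$$\alpha\Psi(h_-)/L\to\infty,\qquad\alpha(1-h_+^2)^{(n-1)/2}=e^{-\Omega(L^{1/4})}.\tag{8}$$

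We first show that a fixed hyperplane with $b\ge0$ cuts a random multiplet with probability at least $\Psi(b-\kappa)/K$.

If $r>0$, two points of the multiplet form an angle $\vartheta\in(0,\pi)$. Two steps of angle $\vartheta$ on a two-dimensional sphere can produce any sufficiently small displacement. A chain of boundedly many such steps therefore joins a point $x$ to $-x$. Rotate the chain at random. If $w\cdot x>b-\kappa$ and no link is cut, then the whole chain is on the positive side, which is impossible for antipodal points. Each link has the law of a pair within a multiplet, so a union bound gives the claim.

If $r=0$, the probability of a cut is $\Psi(b-\kappa)-\Psi(b+\kappa)$. By log-concavity it is at least $\Psi(b-\kappa)[1-\Psi(\kappa)/\Psi(-\kappa)]$. The bracket is bounded below because $\kappa\sqrt n$ is.

We now use the $\epsilon$-net theorem [14]. Suppose a class of events induces at most $\Pi$ subsets on any $2p$ samples, and $\epsilon p\ge8$. Then, except with probability $2\Pi\,2^{-\epsilon p/2}$, every event of the class with probability at least $\epsilon$ contains one of $p$ independent samples.

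For the events "the multiplet is cut by $(w,b)$", Cover's count bounds $\Pi$ by $e^{O(nL)}$, and it bounds $\mathcal N$ in the same way. Take $\epsilon=\Psi(h_-)/K$, so that $\epsilon p\gg nL$ by (8). The event
$$\mathcal G=\{\text{every admissible }(w,b)\text{ with }b\ge0\text{ has }b-\kappa>h_-\}$$
then satisfies $\mathbb E[\mathcal N\mathbf 1_{\mathcal G^c}]\to0$.

Let $\bar z_S$ be the mean of the centers in $S$, and let $X_m$ count the sets of size $m$ with $|\bar z_S|>g_-$. Up to complementation, every admissible set has $b\ge0$. On $\mathcal G$, Eq. (1) gives $w\cdot z^\mu>g_-$ for each of its members. Hence
$$\mathcal N\le2+2\sum_{m\ge1}X_m\quad\text{on }\mathcal G.\tag{9}$$
If $\liminf g>1$ the sum vanishes, which proves the second part of Result 1.

To estimate $X_m$, let $z$ be uniform on the sphere and $0\le y<1$. The substitution $x\mapsto(x-y)/(1-yx)$ in $\int_{-1}^1(1-x^2)^{(n-3)/2}dx$ gives
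$$\mathbb E(1-yz_1)^{-(n-1)}=(1-y^2)^{-(n-1)/2}.$$
If $v$ is a unit vector with $v\cdot\bar z_S\ge y$, the arithmetic-geometric mean inequality gives $\prod_{\mu\in S}(1-y\,v\cdot z^\mu)\le(1-y^2)^m$. By Markov's inequality, this has probability at most $(1-y^2)^{m(n-1)/2}$. Averaging over a uniform $v$, we obtain for $y<g_-$
$$\mathbb EX_m\le\binom pm\frac{(1-y^2)^{m(n-1)/2}}{\Psi(y/g_-)}.\tag{10}$$

Choose $y=h_+$ and sum over $m$. The numerators sum to at most $\exp[p(1-h_+^2)^{(n-1)/2}]=e^{o(n)}$, by (8). Since $1-h_+^2/g_-^2\sim1-h^2/g^2$, Eqs. (7) and (9) give
$$C_{n,p}\le e^{n\bar s+o(n)}.\tag{11}$$
This is the required bound in cases (a) and (b). It does not use $g<1$.

In case (c), optimizing (10) for each fixed $m$ gives $\mathbb EX_m\le e^{ns_m+o(n)}$. A fixed $y$ between the limits of $h$ and $g$ bounds the terms $m>m_0$ by a geometric series, whose sum is $o(1)$ for a large constant $m_0$. Thus $C_{n,p}\le e^{ns+o(n)}$. In all cases, Markov's inequality transfers the bound to $\mathcal N$.

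***Sparse labels and interpolation—*** The lower bound requires a way to repair a nearly admissible hyperplane. We claim that for $\alpha\ge3$, fixed or growing, the following holds w.h.p. For every $f\in\mathbb R^p$ there is $x\in\mathbb R^n$ with
$$|x|\le2|f|,\qquad\max_{\mu,a}|x\cdot\xi_a^\mu-c_af_\mu|\le K\sqrt{L/n}\,|f|.\tag{12}$$
This is a block version of the Kashin-Garnaev-Gluskin width estimate, and we prove it by the usual argument from compressed sensing [15].

Let $d$ be the dimension of the span of a multiplet. Write $\xi_a^\mu=U_\mu e_a$ and $z^\mu=U_\mu e$, with fixed unit vectors $e_a,e\in\mathbb R^d$. We may take $U_\mu=\Gamma_\mu(\Gamma_\mu^T\Gamma_\mu)^{-1/2}$, where the $n\times d$ blocks $\Gamma_\mu$ have independent $N(0,1/n)$ entries.

The singular values of an $n\times l$ matrix with such entries, $l\le n$, lie within $\sqrt{l/n}+1/8$ of $1$, except with probability $2e^{-n/128}$ [16]. Set $j=\lfloor\epsilon_0n/L\rfloor$, with $\epsilon_0$ a small constant, and suppose $j\ge1$. By a union bound, w.h.p. any $j$ blocks $\Gamma_\mu$ together have singular values in $[3/4,5/4]$. The matrix $U=[U_1\cdots U_p]$ then satisfies $|\lambda|/2\le|U\lambda|\le2|\lambda|$ whenever $\lambda$ has at most $j$ nonzero entries.

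Split an arbitrary $\lambda$ into pieces of $j$ entries, in decreasing order of magnitude. The norms of all pieces after the first sum to at most $\|\lambda\|_1/\sqrt j$. Therefore $|\lambda|\le2|U\lambda|+5\|\lambda\|_1/\sqrt j$, and so
$$|\lambda|\le2|U\lambda|+K\sqrt{L/n}\,\|\lambda\|_1.$$
The last inequality is trivial when $j=0$. It compares support functions, so it says that every unit vector is within $K\sqrt{L/n}$, in the maximum norm, of some $U^Tx$ with $|x|\le2$. Applying this to the vector $(f_\mu e)_\mu/|f|$ proves (12).

As a first consequence, take $f=\mathbf 1_S$. If $\kappa=O(n^{-1/2})$, every set with $|S|\le\epsilon n/L$ is admissible, for a small constant $\epsilon$. Hence the entropy is of order $n$ at every fixed load, and **there is no satisfiability transition at finite load**. Loads below $3$ follow by deleting multiplets.

***Identification of the relevant dichotomies—*** In case (b), the entropy is attained by a simple procedure. We select the centers that stand out in a random direction, apply the Hebb rule to them, and repair the result.

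In this case $u\asymp h\delta$ and $nu=\Omega(\sqrt L)$. Fix $\epsilon\in(0,1)$, on which constants may depend, and put
$$m=\Big\lfloor\frac{1-\epsilon}u\Big\rfloor,\qquad G^2=h^2+\frac{1-h^2}m,\qquad\tau=\frac{c(G-g)}4.$$
Then $G^2-h^2\sim(g^2-h^2)/(1-\epsilon)$, so $G\asymp h$ and $\tau\asymp\delta$.

Draw an independent uniform unit vector $v$. Let $S$ consist of the first $m$ indices with $h_-<v\cdot z^\mu\le h$. By (7) and (8), this band has probability $o(1)$ but contains $\gg n\gg m$ centers on average, so $S$ exists w.h.p. Given $v$ and $S$, the multiplets are independent. Those outside $S$ have density at most $2$ relative to their original law. Let $w=\bar z_S/|\bar z_S|$.

Write $z_\perp^\mu$ for the component of $z^\mu$ orthogonal to $v$. For $\mu\in S$,
$$\bar z_S\cdot z^\mu=G^2+O(h\eta)+T_\mu,\qquad T_\mu=\frac1m\sum_{\mu'\in S\setminus\{\mu\}}z_\perp^{\mu'}\cdot z_\perp^\mu.$$
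Here $h\eta=o(u)$, and $T_\mu$ is subgaussian with variance parameter $O(1/(mn))$. The average of the $T_\mu$ over $S$ has second moment $O(1/(m^2n))=o(u^2)$. Thus, w.h.p.,
$$|\bar z_S|=G+o(\delta).\tag{13}$$

Given the centers, $T'_{\mu a}=w\cdot(\xi_a^\mu-c_az^\mu)$ is subgaussian with variance parameter $O(\sin^2r/n)$. On the event (13), for $\mu\in S$,
$$w\cdot\xi_a^\mu\ge cG-\tau-Z_\mu=h+2\kappa+3\tau-Z_\mu,\qquad Z_\mu=\frac{2|T_\mu|}G+\max_a|T'_{\mu a}|.$$
Both terms of $Z_\mu$ have Gaussian tails with variance parameter $O(\delta^2/(nu))$. For the second term, note that it vanishes if $r=0$, while $u\asymp\delta^2$ if $r>0$.

Define the deficits
$$D_\mu=\begin{cases}\max_a(h+2\kappa+2\tau-w\cdot\xi_a^\mu)_+,&\mu\in S,\\ \max_a(w\cdot\xi_a^\mu-h-\tau)_+,&\mu\notin S.\end{cases}$$
On (13) we have $D_\mu\le(Z_\mu-\tau)_+$ for $\mu\in S$, and
$$\mathbb E\sum_{\mu\in S}(Z_\mu-\tau)_+^2\le\frac{Km\delta^2}{nu}e^{-\Omega(nu)}=o(1/L).$$
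The multiplets outside $S$ are conditionally independent of $w$. Equation (7) gives $\Psi(h+x)\le K\alpha^{-1}e^{-(n-1)hx}$ for $x\ge0$, and hence
$$\mathbb E\sum_{\mu\notin S}D_\mu^2\le4kp\int_0^\infty x\,\Psi(h+\tau+x)\,dx\le\frac{K}{nh^2}e^{-\Omega(nu)}=o(1/L).$$

Apply (12) with $f_\mu=D_\mu/c$ on $S$ and $f_\mu=-D_\mu/c$ elsewhere. W.h.p. $|x|=o(1)$, and the interpolation error is $o(n^{-1/2})=o(\tau)$. The scalar products of $w+x$ with the points are then at least $h+2\kappa+2\tau-o(\tau)$ on $S$, and at most $h+\tau+o(\tau)$ elsewhere. Since $\kappa=O(\tau)$, the gap exceeds $2\kappa|w+x|$. Thus $S$ is admissible.

It follows that, w.h.p. over the data, at least half of all directions $v$ produce an admissible set satisfying (13). Each such direction obeys $v\cdot w\ge x_0\equiv h_-/(G+o(\delta))$, and $w$ is determined by $S$. One set therefore accounts for a fraction at most $\Psi(x_0)$ of the directions. By (7),
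$$\mathcal N\ge\frac1{2\Psi(x_0)}\ge\exp\Big\{n\big[\bar s+\tfrac12\log(1-\epsilon)-o(1)\big]\Big\}.$$
Letting $\epsilon\to0$ settles case (b). At zero margin $x_0$ approaches $\cos r$, which explains (4): it is the exponent for covering the sphere with caps of radius $r$.

In case (c) we use the second moment method, as for small subgraphs of a random graph. Fix an $m$ that maximizes (2) at the limiting parameters, so that $s_m\ge s_1>0$. Choose a constant $g'$ slightly above $\lim g$, with $s_m(h,g')$ still bounded away from zero, and let $q=q_m(g')$. Call a set *aligned* if all overlaps between its centers are within $1/n$ of $q$.

The off-diagonal entries of the Gram matrix $Q$ of $j$ independent uniform unit vectors have density $n^{O(1)}(\det Q)^{(n-j-1)/2}$. Put $P_j=(1-q)^{j-1}(1+(j-1)q)$. Given the centers of an aligned $j$-set, an $m$-set containing it is aligned with probability $(P_m/P_j)^{n/2}e^{o(n)}$.

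The function $F(j)=jL/n+\frac12\log P_j$ is concave, with $F(0)=0$ and $F(m)=s_m(h,g')$. The number $Y$ of aligned $m$-sets therefore satisfies
$$\mathbb EY=e^{nF(m)+o(n)},\qquad\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{j=1}^me^{-nF(j)+o(n)}\to0.$$

Condition on a given $S$ being aligned, and take $w=\bar z_S/|\bar z_S|$. For $\mu\in S$ we have $w\cdot z^\mu\to\sqrt{(1+(m-1)q)/m}\ge g'$, so w.h.p. $w\cdot\xi_a^\mu\ge cg'-o(1)$. All other points have $w\cdot\xi\le h_+$, except with probability at most $kp\Psi(h_+)=o(1)$. Hence $S$ is admissible with conditional probability $1-o(1)$. By Markov's inequality, w.h.p. only $o(\mathbb EY)$ aligned sets are inadmissible. Letting $g'\downarrow\lim g$ completes the proof of Result 1.

***Transition point via a random linear program—*** Under the hypotheses of Result 2, $g_-\to1$. Taking a fixed $y$ close to $1$ in (10) gives
$$\sum_{m\ge2}\mathbb EX_m\le e^{o(n)}p^2(1-y^2)^{n/2}\to0.\tag{14}$$
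Only single multiplets can thus be separated from the rest. For a tilt $t\perp z^\mu$, let
$$W(t)=z^\mu+\frac{\sqrt{n-1}\,\tan r}{n}\,t.$$
Let $A_\mu$ be the event that, for some $|t|\le n^{1/7}$, the product $W(t)\cdot\xi$ is larger at every point of $\Xi_\mu$ than at every other data point. Let $X$ be the number of events $A_\mu$ that occur, so that $X\le\mathcal N$.

If $\beta>0$, then $h\ge c$ for large $n$, by (7). On $\mathcal G$, a hyperplane with $b\ge0$ that isolates $\Xi_\mu$ has $w\cdot z^\mu\ge1-O(n^{-3/4})$. Its normal is therefore proportional to some $W(t)$ with $|t|=O(n^{1/8})$, and
$$\mathcal N\le2+2X+2\sum_{m\ge2}X_m\quad\text{on }\mathcal G.\tag{15}$$
We will prove that
$$\Pr(A_1)=e^{-nI(\beta)+o(n)}.\tag{16}$$
Since $\Pr(A_1)$ decreases with $p$, it suffices to consider $0<\beta<\infty$.

We begin with an exactly solvable model. Let $(\zeta_i,\gamma_i)$ be a Poisson process on $\mathbb R\times\mathbb R^{n-1}$ with intensity $\beta n\,e^{-\zeta}d\zeta\otimes N(0,\mathrm{Id})$. Consider the problem of minimizing $\max_i(\zeta_i+\gamma_i\cdot t)$ over $t$.

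Call $n$ points a *basis* if their affine functions share a value $\ell$ at some $t$, all other functions are at most $\ell$ there, and the convex hull of their slopes contains $0$. Almost surely a basis gives the unique minimizer, and no $n+1$ functions meet at a point. There is thus at most one basis.

The mean number of functions exceeding $\ell$ at $t$ is
$$M=\beta n\,e^{-\ell+|t|^2/2}.$$
The change of variables $\zeta_i=\ell-\gamma_i\cdot t$, $i\le n$, has Jacobian $\Delta=|\det(1,\gamma_i)_{i\le n}|$. Apply the Mecke formula for sums over tuples of Poisson points [17], and absorb the factors $e^{\gamma_i\cdot t}$ by translating the Gaussian vectors. The intensity of bases becomes
$$\frac{M^ne^{-M}}{n!}\,\mathbb E\big[\Delta\,\mathbf 1\{-t\in\operatorname{conv}(\gamma_1,\dots,\gamma_n)\}\big]\,dt\,d\ell.\tag{17}$$
The simplex has volume $\Delta/(n-1)!$, while $\mathbb E\Delta^2=n!$ and $|d\ell|=dM/M$. Hence (17) has total mass one, and there is almost surely exactly one basis.

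It also follows that $M$ has the Gamma$(n)$ law and is independent of $t$. (The Gamma law is the Poisson counterpart of the violation law for random convex programs [18].) The vector $-t$ is distributed as $\sum_i\lambda_i\gamma_i$ under the weight $\Delta^2/n!$, where $\lambda$ is uniform on the probability simplex.

Given $\lambda$, make an orthogonal change of the $n$ Gaussian vectors, with first two directions $\mathbf 1$ and $\lambda-\mathbf 1/n$. This produces independent standard Gaussian vectors $\gamma'_0,\dots,\gamma'_{n-1}$ with
$$\sum_i\lambda_i\gamma_i=\frac{\gamma_0'}{\sqrt n}+\Big|\lambda-\frac{\mathbf 1}n\Big|\gamma_1',\qquad\Delta^2=n\det(\gamma_1',\dots,\gamma'_{n-1})^2.$$
Integrating out $\gamma'_2,\dots,\gamma'_{n-1}$ leaves the weight $|\gamma_1'|^2/(n-1)$.

Put $\nu=n|\lambda|^2$ and write $|t|^2=\nu\chi(n-1)/n$. Before weighting, $(n-1)\chi$ is chi-squared with $n-1$ degrees of freedom and independent of $\nu$. The conditional mean of the weight, given $\nu$ and $\chi$, is $1/\nu+(1-1/\nu)\chi$. It lies between $1$ and $\chi$, so it does not affect exponential rates.

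The large deviation rates of $M/n$ and $\chi$ are $\varphi$ and $\varphi/2$, and the lower tail of $\nu$ has rate $J$. To see the last fact, write $\lambda_i=E_i/\sum_jE_j$ with independent standard exponentials. Since $\lambda$ is independent of their sum, we may restrict their empirical mean to $(1-\epsilon,1+\epsilon)$. Cramér's theorem for open convex sets, which requires no moment assumption [19, Theorem 6.1.3], applies to $(E_i,E_i^2)$ and gives $J$ as $\epsilon\to0$.

Finally, $\ell<0$ means $M/n>\beta e^{|t|^2/2}$. The three rates thus combine as in (5):
$$\Pr\big(\exists\,|t|\le n^{1/7}:\ \zeta_i+\gamma_i\cdot t<0\ \text{for all }i\big)=e^{-nI(\beta)+o(n)}.\tag{18}$$
The restriction on $|t|$ is harmless, because a longer minimizer with $\ell<0$ forces $M/n\to\infty$.

***From the linear program to the data—*** We put both problems in a common form. In the Poisson model, write $\gamma=R\omega$ with $|\omega|=\sqrt{n-1}$, and set $\sigma=\zeta/R$. For a data point outside $\Xi_1$, write
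$$\xi=xz^1+\sqrt{\frac{1-x^2}{n-1}}\,\omega,\qquad\sigma=\frac{n\cot r\,(x-c)}{\sqrt{1-x^2}},$$
with $\omega\perp z^1$. Then
$$\sigma+\omega\cdot t=\frac{n\cot r}{\sqrt{1-x^2}}\big(W(t)\cdot\xi-c\big).\tag{19}$$
Call a family of constraints *feasible* if some $|t|\le n^{1/7}$ makes every $\sigma+\omega\cdot t$ negative.

In both families $\omega$ is uniform on its sphere and independent of $\sigma$. Moreover:

- (i) the mean density of the $\sigma$'s is $(1+o(1))\beta ne^{-\sigma}$, uniformly for $|\sigma|\le n^{1/3}$;
- (ii) the mean number with $\sigma>n^{1/3}$ is $o(1)$;
- (iii) the mean number with $\sigma>-y$ is at most $Kne^{Ky}$, for $0\le y\le n$.

For the data, (i) follows by expanding the logarithm of the density $(1-x^2)^{(n-3)/2}$ at $x=c$, with error $O(n^{-1/3})$. Properties (ii) and (iii) follow from the log-concavity of $\Psi$. For the Poisson model, the density is $\beta n\,\mathbb E[Re^{-R\sigma}]$. All three properties then follow because $R$ has mean $1-O(1/n)$ and subgaussian variance parameter $1/(n-1)$.

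Define the *core* of the Poisson family as its constraints with $|\sigma|\le n^{1/3}$. For the data, the core consists of the first such point of each multiplet, if there is one. In both cases the core has at most $e^{\sqrt n}$ elements, except with superexponentially small probability.

Condition on a feasible core of at most this size, and fix a solution $t$. We check that $t$ satisfies the remaining constraints with probability $1-o(1)$. The variable $\omega\cdot t$ is bounded by $n$ and is subgaussian with variance parameter $n^{2/7}\ll n^{1/3}$. By (ii) and (iii), the mean number of violations outside the window $|\sigma|\le n^{1/3}$ is at most
$$o(1)+Kn\,\mathbb E\big[e^{K\omega\cdot t}\,\mathbf 1\{\omega\cdot t>n^{1/3}\}\big]=o(1).$$
Conditioning multiplets to have no core point at most doubles this bound.

It remains to treat the companions of core points. Given a core point $\xi_a$, a companion has
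$$z^1\cdot\xi_b=\rho_{ab}c+o(1)+\text{a subgaussian term with variance parameter }O(1/n).\tag{20}$$
To violate its constraint or to enter the window, it needs $z^1\cdot\xi_b\ge c-o(1)$, which has probability $e^{-\Omega(n)}$. This disposes of the companions. It also shows that the data core has the density stated in (i).

The data core comes from $p-1$ independent trials. Compare this number with Poisson variables of means $(1\pm\epsilon/2)p$, and use thinning. Except with probability $e^{-\Omega(p)}$, the data core can be coupled to lie between the Poisson cores with parameters $(1-\epsilon)\beta$ and $(1+\epsilon)\beta$. By (18) and the continuity of $I$, the data are feasible with probability $e^{-nI(\beta)+o(n)}$. Since $A_1$ implies feasibility, by (1) and (19), the upper bound in (16) follows.

For the lower bound, add a constant $\epsilon>0$ to every $\sigma$. The same argument applies with $\beta e^\epsilon$ in place of $\beta$. If the shifted family has a solution $t$, then (19) and $W(t)\cdot\xi=x+o(1)$ give $W(t)\cdot\xi<c-\epsilon'/n$ outside $\Xi_1$, for a constant $\epsilon'>0$.

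The orientation of $\Xi_1$ around $z^1$ is independent of $t$. With probability at least $n^{-K}$, the projection of $t$ on the span of $\Xi_1$ has length at most $\epsilon'\cot r/\sqrt n$. In that case $W(t)\cdot\xi_a^1\ge c-\epsilon'/n$ for all $a$, so $A_1$ occurs. Letting $\epsilon\to0$ proves (16).

Equations (14)–(16) give the upper bounds in Result 2, including $\mathcal N=2$ w.h.p. for $\beta>\beta_*$. For $\beta=0$ the upper bound is (11). It remains to show that $X$ concentrates when $\beta<\beta_*$.

Put $c'=c-n^{-1/4}$, and call a multiplet *near* $\mu$ if one of its points has $z^\mu\cdot\xi>c'$. Since $|W(t)-z^\mu|=O(n^{-5/14})$, only near multiplets affect $A_\mu$.

Condition on $\Xi_1$ and $\Xi_2$, with $|z^1\cdot z^2|\le1-\epsilon$. A further multiplet is near both with probability at most $\Psi(c)e^{-\Omega(n)}=o(1/p)$. Indeed, suppose that $z^1\cdot\xi_a>c'$. If also $|z^2\cdot\xi_a|>c'$, then $\xi_a$ has overlap at least $c'/\sqrt{1-\epsilon/2}$ with one of the unit vectors along $z^1\pm z^2$, and (7) applies. Otherwise, as in (20), a companion has $z^2\cdot\xi_b>c'$ with conditional probability $e^{-\Omega(n)}$.

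Let $A_1'\supseteq A_1$ be the same event computed using only those of $\Xi_3,\dots,\Xi_p$ that are near $1$ but not $2$. Define $A_2'$ symmetrically. Given the sizes of these two groups, the events are independent, with probabilities decreasing in the respective sizes. Decreasing functions of distinct multinomial counts are nonpositively correlated [20]. Hence
$$\Pr(A_1'\cap A_2')\le\Pr(A_1')\Pr(A_2').$$

Now replace $\Xi_2$ by a fresh multiplet in the definition of $A_1$. By rotation invariance, the resulting event has the unconditional probability $\Pr(A_1)$. It occurs whenever $A_1'$ occurs, no multiplet is near both centers, and the fresh one is not near $1$. Given $A_1'$, the last two conditions have probability $1-o(1)$. Thus $\Pr(A_1')\le(1+o(1))\Pr(A_1)$, and likewise for $A_2'$. Removing the conditioning,
$$\Pr(A_1\cap A_2)\le(1+o(1))\Pr(A_1)^2+2\Psi(1-\epsilon).$$
For small $\epsilon$, the last term is $o(\Pr(A_1)^2)$. Since $\mathbb EX=e^{n[s_*-I(\beta)]+o(n)}\to\infty$, Chebyshev's inequality gives $X/\mathbb EX\to1$ in probability. This completes the proof of Result 2.

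***Margin-driven growth with unstructured data—*** For hyperplanes through the origin, a margin and a multiplet structure produce the same phenomenology [3]. A bias separates them. Take $k=1$ and $\kappa=\kappa_0/\sqrt n$, which is the usual scaling for a finite storage capacity. For $n\ll p\le e^{o(n)}$ we have $u\to0$ and $1-h^2/g^2\sim4\kappa_0/\sqrt{2L}$. By Result 1, the entropy per weight is
$$\frac14\log\frac{\log\alpha}{8\kappa_0^2}+o(1),$$
which grows without bound.

The reason is geometric. A multiplet must exceed the edge of the cloud by the fixed factor $1/\cos r$. A margin adds only a fixed distance, which matters less and less as the edge moves outwards. For a constant margin $\kappa\in(0,1/2)$, Result 1 places the transition at $p=[4\kappa(1-\kappa)]^{-n/2+o(n)}$.

***Discussion—*** The transition at finite load found in [3] describes hyperplanes that must pass through the bulk of the data. A bias lets the classifier escape the bulk and retain exponentially many admissible dichotomies, all of them realized at the edge of the cloud. Agreement within multiplets therefore cannot select a classifier by itself in this model. Some further requirement, such as balance between the classes, is needed.

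Structure still reduces complexity. It replaces Cover's $n\log\alpha$ by $n\log(1/\sin r)$, a value that is insensitive to the number and arrangement of the points in a multiplet. This bound is special to a single unit. Two threshold units can form a thin slab that contains any $\lfloor(n-1)/k\rfloor$ chosen multiplets and, almost surely, no other point. At zero margin their entropy is therefore at least $\lfloor(n-1)/k\rfloor\log\alpha$ for $\alpha\ge1$.

At fixed load we have determined only the order of the entropy and its limit as $\alpha\to\infty$. The load at which typical admissible hyperplanes first leave the origin remains to be found.
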